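# Identifying Hidden Diffusions from a Single Noisy Sensor

Claude

*Autonomous unpublished manuscript*

## Abstract

Takens' theorem shows that one generic scalar sensor suffices to reconstruct a deterministic system. For stochastic systems, nonparametric identifiability results instead assume that each reading already distinguishes all latent states in distribution. We remove this assumption for reversible diffusions. The law of one scalar time series, sampled at any fixed interval and corrupted by unknown noise, determines the latent manifold, its dimension, the diffusion coefficient, the energy landscape and the noise law. The only remaining freedom is to add coordinates that never affect the readings. The result holds whenever the sensor has no generalized symmetry, and the competing model need not satisfy this condition. Almost every sensor qualifies, even if it reports one bit and responds only in an arbitrarily small region. A sensor that reads one coordinate of a Langevin system does have such a symmetry. For that case we prove separately that almost every landscape is identifiable among Langevin systems of all dimensions. The proofs start from the contextual operator argument of Fu et al. (2026), which exposes one multiplication operator on the latent space, and use the dynamics to construct enough further ones to separate the states.

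## 1 Introduction

A system with many degrees of freedom is often seen through one number per time step, such as the extension of a molecule or the spike count of a neuron. Latent stochastic differential equations are fitted to such records with two aims: (i) to recover the state space, including its dimension, and (ii) to recover the dynamics on it. Neither aim is attainable unless the law of the record determines the model.

For deterministic systems, delay embedding provides this guarantee (Takens, 1981; Sauer et al., 1991). Its extension to stochastic forcing works one noise realization at a time (Stark et al., 2003), whereas a learner does not see the noise. The stochastic question is therefore about laws: **does the law of a single noisy scalar series determine a multidimensional nonlinear stochastic system?**

The question can also be posed for hidden Markov models. Nonparametric results there assume additive observations of the whole state (Gassiat et al., 2020), an injective decoder (Hasan et al., 2022), or at least distinct emission laws for distinct states (Alexandrovich et al., 2016; Fu et al., 2026). All of these fail when a state of dimension at least two is read through one continuous function. For finite chains, states that share an emission law generally destroy identifiability (Kienker, 1989; Ito et al., 1992). To our knowledge, the question has remained open for diffusions on an unknown state space.

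We answer it positively for reversible diffusions. Our starting point is the idea of Fu et al. (2026), who adapt Hu and Schennach (2008) to climate series. Placed between its past and its future, a reading acts as a multiplication operator on the latent space. Diagonalizing this operator recovers the state up to relabeling, with no knowledge of the sensor. For a scalar sensor, it recovers only the level sets. We show that the operator can be combined with the dynamics to produce further multiplication operators, which act as additional sensors. Wave propagation produces distances to the sets already recognized. A high-frequency limit produces a derivative of an effective potential. Diagonalizing all of these together recovers the state space.

## 2 Problem Setup

**Technical Notations.** Primes denote objects of a competing model. We identify a function with the operator of multiplication by it.

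| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $(M,g)$, $d$ | latent manifold, dimension | $K$ | law of a reading given the state |
| $V$, $\pi$ | landscape, stationary law | $h$ | sensor (mean reading) |
| $L$, $P_t$ | generator, semigroup | $Q=P_\tau$ | transition between readings |

**Data Generating Process.** Fix a sampling interval $\tau>0$. A *model* $\theta=(M,g,V,K)$ satisfies the following conditions.

- **A1 (Reversible Diffusion).** $(M,g)$ is a connected, complete, smooth Riemannian manifold without boundary, of dimension $d\ge1$. The function $V$ is smooth, and $\pi=e^{-V}\mathrm{vol}_g$ is a probability measure. The latent process $Z_t$ is the stationary diffusion with generator $L=\Delta_g-\langle\nabla V,\nabla\,\cdot\,\rangle$.
- **A2 (Noisy Reading).** Given $Z$, the readings $X_n\in[0,1]$, $n\in\mathbb Z$, are independent with laws $K(Z_{n\tau},\cdot)$. The sensor $h(z)=\int x\,K(z,dx)$ is continuous.

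The metric encodes the diffusion coefficient. On Euclidean space, A1 is the Langevin equation $dZ=-\nabla V\,dt+\sqrt2\,dW$. Under A1, $L$ is essentially self-adjoint on $C_c^\infty(M)\subset L^2(\pi)$, and $P_t1=1$ (Grigor'yan, 2009).

Unbounded readings can first be passed through a sigmoid. For example, a raw reading $f(Z)+\varepsilon$, with $f$ continuous and $\varepsilon$ any independent noise, gives $h=\rho\circ f$ with $\rho$ continuous and strictly increasing.

One ambiguity is unavoidable, because a model can always be padded with irrelevant coordinates.

**Definition 2.1 (Extension).** The model $\theta'$ *extends* $\theta$ if there is a smooth surjective Riemannian submersion $\Phi:M'\to M$ such that
$$\Phi_*\pi'=\pi,\qquad P'_t(f\circ\Phi)=(P_tf)\circ\Phi\ \text{ for } f\in L^2(\pi),\qquad K'(z',\cdot)=K(\Phi(z'),\cdot)\ \text{ a.e.}$$

In this case $\Phi(Z')$ is an autonomous copy of $Z$, and the readings depend on nothing else.

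## 3 Identification Theory

**Overview of Theory.** Lemma 3.1 turns equality of laws into an operator between two latent spaces. Lemma 3.2 constructs the additional sensors, and Theorem 3.4 recovers the model under a geometric condition. Theorem 3.5 shows that the condition is generic. Theorem 3.6 treats coordinate sensors, for which it fails. We finish with short contexts and irreversible dynamics. Full proofs are in Appendix A.

### 3.1 Latent Space Recovery

For bounded Borel $\varphi$, let $D_\varphi$ be multiplication by $\int\varphi(x)K(\cdot,dx)$. For times $n_0<\dots<n_r$ with gaps $m_1,\dots,m_r$,
$$\mathbb E\prod_{i=0}^r\varphi_i(X_{n_i})=\big\langle1,\;D_{\varphi_0}Q^{m_1}D_{\varphi_1}\cdots Q^{m_r}D_{\varphi_r}1\big\rangle_{L^2(\pi)}.\tag{1}$$

A *link* is a bounded operator $U:L^2(\pi)\to L^2(\pi')$ with $U1=1$, $U^*1=1$ and $UQ=Q'U$. Real Borel functions $a$ on $M$ and $a'$ on $M'$ are *matched* if $UF(a)=F(a')U$ for every bounded Borel $F$.

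**Lemma 3.1 (Contextual Link).** *If two models have the same law of readings, there is a link with $UD_\varphi=D'_\varphi U$ for all $\varphi$. In particular, $h$ and $h'$ are matched.*

So far, $U$ might mix the states within a level set of $h$ arbitrarily. The next lemma restricts this freedom.

**Lemma 3.2 (Distances Are Matched).** *If the indicators of nonempty open sets $O\subset M$ and $O'\subset M'$ are matched, then so are $\operatorname{dist}(\cdot,O)$ and $\operatorname{dist}(\cdot,O')$.*

New matched functions define new open sets, so the lemma can be iterated. The following notion describes where the iteration can stall.

**Definition 3.3 (Rigidity).** A partition of $M$ into nonempty closed cells is *equidistant* if, for each cell $C$, the function $\operatorname{dist}(\cdot,C)$ is constant on every cell. A family of continuous functions is *rigid* if the only equidistant partition on whose cells they are all constant is the partition into points.

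**Theorem 3.4 (Identifiability of the Hidden Diffusion).** *Let $\theta$ be a model satisfying*

- ***A3 (Rigid Sensor).*** *The function $h$ is rigid.*

*A model $\theta'$ has the same law of readings as $\theta$ if and only if it extends $\theta$. In particular, $d'\ge d$. If $h'$ is also rigid, then $\Phi$ is an isometry and $V'=V\circ\Phi$.*

**Discussion on Assumptions.** Equidistant partitions generalize the orbits of isometry groups (see Kapovitch and Lytchak, 2022). Parallel hyperplanes, concentric spheres and pairs of mirror points are examples. A3 asks the sensor to break every such symmetry. It depends only on $g$ and the level sets of $h$, so it places no restriction on $V$ or $\tau$. The competitor needs only A1 and A2.

**Proof Sketch and Contributions.** We close the family of matched functions under Lemma 3.2. Its joint level sets form an equidistant partition, so under A3 they are points. The link is then composition with a measurable map, and elliptic regularity makes that map smooth. Fu et al. (2026) assume an injective operator from the state to a neighboring reading, distinct emissions and a differentiability condition. Here the first two may fail, and smoothness is a conclusion. In exchange, we assume the diffusion structure A1.

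To describe genericity, fix a smooth embedding of $M$ in a Euclidean space. Let $\mathcal P$ be the space of polynomials of degree at most $4d+7$ on that space, with Lebesgue measure. Fix any nonzero $\chi\in C_c^\infty(M)$.

**Theorem 3.5 (Generic Rigidity).** *Let $(M,g)$ be as in A1, and let $f\in C^\infty(M)$.*

1. *For almost every $p\in\mathcal P$, the function $f+\chi p$ is rigid.*
2. *If $\chi\nabla f\not\equiv0$, then for almost every $p\in\mathcal P$, the function $f$ is rigid for the metric $e^{-\chi p}g$.*

*Both conclusions persist after composing the function with a continuous injective $\rho$.*

With Theorem 3.4, part 1 is a Takens-type theorem for **every** diffusion in A1. Taking $f=0$ allows a sensor that is constant outside an arbitrarily small ball. Part 2 covers **every** smooth nonconstant sensor when the diffusion coefficient is generic.

### 3.2 Landscape Identification from One Coordinate

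A *ridge model* has Euclidean $M=\mathbb R^d$ and $h(z)=\rho(z_1)$, with $\rho$ continuous, strictly increasing and unknown. After a rotation, this covers any nonzero linear readout followed by an increasing link function. A3 fails for $d\ge2$, since the level sets are parallel hyperplanes.

Pathwise reconstruction fails too. By Girsanov's theorem, even a noiseless continuous record of $Z_1$ on a finite window does not determine the other coordinates there. The *law* of the record nevertheless determines the landscape. Define the effective potential
$$q=\tfrac14|\nabla V|^2-\tfrac12\Delta V.$$

**Theorem 3.6 (Identifiability of the Landscape).** *Let $\theta$ be a ridge model satisfying*

- ***A4 (Rigid Coupling).*** *The pair $(z_1,\partial_1q)$ is rigid.*

*If a ridge model $\theta'$ of any dimension has the same law of readings, then $d'\ge d$. Moreover, after a Euclidean motion of $\mathbb R^{d'}=\mathbb R^d\times\mathbb R^{d'-d}$,*
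$$V'(z,u)=V(z)+W(u),\qquad K'((z,u),\cdot)=K(z,\cdot)\ \text{ a.e.}$$
*for some function $W$. For every landscape $V_0$ and almost every $p\in\mathcal P$, the normalized landscape $V_0+\chi p+\mathrm{const}$ satisfies A4.*

**Proof Sketch.** The operator $-L$ is unitarily equivalent to $-\Delta+q$. Conjugating by $e^{i\xi z_1}$ and letting $\xi\to\infty$ shows that the link commutes with translations along $z_1$. Subtracting $-\Delta+q$ from its translate cancels the Laplacian and leaves a multiplication operator. Hence $\partial_1q$ is matched and serves as a second sensor.

### 3.3 Short Contexts and Irreversible Dynamics

Under a variability condition, one past, one present and one future reading suffice, provided that all lags are used. A fourth reading removes the condition from the competitor.

**Theorem 3.7 (Three and Four Readings).** *Let $\theta$ satisfy A3 and*

- ***A5 (Rich Context).*** *The span of $1,h,Qh,Q^2h,\dots$ is dense in $L^2(\pi)$.*

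*Suppose $\theta'$ has the same moments $\mathbb E[X_{n_1}\cdots X_{n_r}]$ for all distinct times and all $r\le4$. Then there is a map $\Phi$ as in Definition 2.1, with $h'=h\circ\Phi$ in place of the condition on $K'$. If $\theta'$ also satisfies A5, then $r\le3$ suffices.*

On a compact manifold, A5 says that $L$ has simple eigenvalues and that $h$ is orthogonal to no nonconstant eigenfunction.

Without reversibility, Theorem 3.4 is false at a fixed sampling interval (Example 3). Random sampling times restore a measurable version.

**Proposition 3.8 (Irreversible Diffusions).** *Consider stationary diffusions on compact connected manifolds, with generator $\Delta_g+b$ for an arbitrary smooth vector field $b$, and with smooth sensors. Let the readings be taken at the recorded times of an independent Poisson process. Given $(M,g)$ and smooth $f$, the following holds for almost every $p\in\mathcal P$. If $h=f+p$ and another such model has the same law, then there is a Borel map $\Phi$ such that $\Phi(Z')$ and $Z$ have the same finite-dimensional distributions and $h'=h\circ\Phi$ a.e.*

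**Table 1.** Settings covered by reconstruction and identifiability results.

| Result | Dynamics | Measurement noise | States may share a reading law |
|---|---|---|---|
| Takens (1981) | deterministic | none | ✓ |
| Stark et al. (2003) | stochastic, forcing given | none | ✓ |
| Gassiat et al. (2020) | Markov | additive | ✗ |
| Fu et al. (2026) | Markov | general | ✗ |
| **Theorems 3.4–3.7** | reversible diffusion | general | ✓ |

## 4 Estimation Methodology

Identifiability gives consistency from a single record. Enumerate the monomials in $X_0,X_1,\dots$. Let $\mu_j(\vartheta)$ be the mean of the $j$th monomial under a model $\vartheta$. Let $\hat\mu_{j,T}$ be its time average over $T$ readings, set to zero if the record is too short. Define
$$\hat\theta_T\in\arg\min_{\vartheta\in\Theta}\sum_{j\ge1}2^{-j}\,|\mu_j(\vartheta)-\hat\mu_{j,T}|.$$

**Corollary 4.1 (Consistency).** *Let $\Theta$ be a compact metric space of models on which each $\mu_j$ is continuous. If the true model $\theta\in\Theta$ satisfies A3, then almost surely every limit point of $\hat\theta_T$ extends $\theta$.*

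The class $\Theta$ may contain several dimensions, and the optimizer does not have to enforce rigidity.

## 5 Related Work

Identification by diagonalizing a reading between two other views is due to Hu and Schennach (2008). Fu et al. (2026) use temporal context and dispense with a known measurement function, and we build on that form of the argument. Lemma 3.1 combines it with the standard construction of a Hilbert space from moments. Hansen and Scheinkman (1995) showed that reversibility removes aliasing. Nickl (2024) recovers a multidimensional diffusivity from low-frequency observations of the full state. Singer and Coifman (2008) recover latent geometry from an invertible observation map.

Lemma 3.2 uses the boundary control method (Belishev and Kurylev, 1992; Katchalov et al., 2001). The representation of distances as multiplication operators appears in the eikonal algebra of Belishev and Demchenko (2014). The closest geometric result is that of Helin et al. (2018), who recover a manifold from correlations of a wave field recorded throughout a known open set. Here no part of the manifold is given, and the data are one scalar series.

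The high-frequency limit behind Theorem 3.6 adapts devices from inverse scattering (Enss and Weder, 1995) and quantum control (Duca and Nersesyan, 2021; Chambrion and Pozzoli, 2023). Polynomial perturbations as a notion of genericity come from Sauer et al. (1991). Proposition 3.8 uses the fact, familiar in noise-free filtering, that quadratic variation supplies further observations (Joannides and LeGland, 1997). Our contributions are the rigidity criterion, its genericity, and the resulting identification theorems for a single sensor.

## 6 Examples

**Example 1 (An explicit rigid sensor).** Let a smooth $f$ on $\mathbb R^d$ have $d+1$ affinely independent critical points, each with a value taken at no other critical point. By Lemma A.2(a), each is a cell of any equidistant partition on whose cells $f$ is constant. Distances to these points separate $\mathbb R^d$, so $f$ is rigid.

**Example 2 (An explicit landscape).** Let $V(x,y)=W(x)+(y-x)^2/2$, with $x$ observed. Then $\partial_xq$ is affine in $y$ with slope $-(W''(x)+2)/2$. Integrability of $e^{-W}$ makes this slope nonzero on some interval. Lemma A.2(b) gives A4 for every admissible $W$, including double wells.

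**Example 3 (Reversibility is needed).** Add the constant drift $2\pi/\tau$ to Brownian motion on the unit circle. The dynamics change, but the sampled process does not, whatever the sensor.

**Example 4 (Rigidity cannot be dropped).** Let $\beta(x)=2+\sin x$, and on $L^2(\mathbb R^2)$ set
$$H=-\partial_x^2-\partial_y^2+x^2+\beta(x)y^2,\qquad H'=-\partial_x^2-\beta(x)\partial_y^2+x^2+y^2.$$
Each has a simple lowest eigenvalue with a smooth positive normalized eigenfunction, denoted $\psi$ and $\psi'$. The Fourier transform in $y$ conjugates $H$ to $H'$ and commutes with functions of $x$. It therefore sends $\psi$ to $\psi'$ up to a phase, and the lowest eigenvalue $E$ is common.

The generators $-\psi^{-1}(H-E)\psi$ and $-\psi'^{-1}(H'-E)\psi'$ satisfy A1, with metrics $dx^2+dy^2$ and $dx^2+dy^2/\beta(x)$. By (1), they give the same law of readings for any $K$ depending only on $x$. Neither model extends the other, because the dimensions agree and only the first metric is flat.

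## 7 Conclusion, Limitation, and Future Work

A single noisy sensor with no generalized symmetry identifies a reversible diffusion together with its state space, and almost every sensor has this property. One coordinate identifies almost every Langevin landscape.

**Limitation and future work.** A3 and A4 are sufficient conditions, and we do not classify the models that violate them. Theorem 3.6 compares ridge models only with other ridge models. For irreversible dynamics we obtain only a measurable correspondence, under random sampling. We prove no convergence rates, and we expect recovery far from a localized sensor to be severely ill-conditioned.

## Appendix A. Theorem Proofs

### A.1 Preliminaries

We use four published results. Write $C_t=\cos(t\sqrt{-L})$.

- **(F1) Finite propagation** (Chernoff, 1973). The support of $C_tf$ lies within distance $|t|$ of the support of $f$.
- **(F2) Unique continuation** (Tataru, 1995; for the global form see Katchalov et al., 2001). Suppose a smooth solution of $\partial_t^2u=Lu$ vanishes on $(-T,T)\times O$, with $O$ open. Then $u(0,z)=0$ whenever $\operatorname{dist}(z,O)<T$.
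- **(F3) Convergence on a core** (Reed and Simon, 1980, VIII.21 and VIII.25). If self-adjoint operators $A_n,A$ have a common core on which $A_nf\to Af$, then $e^{itA_n}\to e^{itA}$ strongly.
- **(F4) Trotter's formula** (ibid., VIII.31). If $A,B$ are self-adjoint and $A+B$ is essentially self-adjoint on the intersection of their domains, then $(e^{itA/n}e^{itB/n})^n\to e^{it\overline{(A+B)}}$ strongly.

A bounded operator that intertwines two bounded self-adjoint operators also intertwines their bounded Borel functions. Since $L=\tau^{-1}\log Q$, a link intertwines the bounded Borel functions of $L$ and $L'$.

Suppose countably many pairs $(a_j,a'_j)$ are matched, and write $\mathbf a=(a_j)_j$. The monotone class theorem gives
$$UF(\mathbf a)=F(\mathbf a')U\quad\text{for all bounded Borel }F.\tag{2}$$
Applying (2) to $1$ and using $U^*1=1$ shows that $\mathbf a$ and $\mathbf a'$ have the same distribution. In particular, of two open sets with matched indicators, one is empty exactly when the other is.

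### A.2 Proof of Lemma 3.1

The right side of (1) agrees in the two models whenever all $m_i\ge1$. The operator $Q$ is a positive injective contraction. Hence
$$R_n=I-(I-Q)^n$$
is a contraction that converges strongly to $I$, and it is a polynomial in $Q$ without constant term. The same holds for $Q'$. Substituting $R_n$ into (1) and passing to the limit extends the agreement to all $m_i\ge0$.

Thus $\langle1,w1\rangle=\langle1,w'1\rangle$ for every word $w$ in $Q$ and the $D_\varphi$ with $\varphi$ real. Words are closed under products and adjoints, so $w1\mapsto w'1$ extends to an isometry on the closed span $\mathcal H_0$ of the vectors $w1$.

The subspace $\mathcal H_0$ is invariant under the self-adjoint operators $Q$ and $D_\varphi$, so its orthogonal complement is invariant too. Extend the isometry by zero on that complement. The resulting partial isometry intertwines these operators and satisfies $U1=1$ and $U^*1=1$. ∎

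### A.3 Proof of Lemma 3.2

For $T>0$, put $O_T=\{\operatorname{dist}(\cdot,O)<T\}$. We claim that
$$L^2(O_T)=\overline{\operatorname{span}}\{C_t1_Of:\ |t|<T,\ f\in L^2(\pi)\}.\tag{3}$$

The inclusion $\supset$ is (F1). For the converse, let $v$ be orthogonal to the right side, so that $1_OC_tv=0$ for $|t|<T$. Take an even smooth mollifier $\eta_\epsilon$ supported in $(-\epsilon,\epsilon)$, and put $v_\epsilon=\int\eta_\epsilon(s)C_sv\,ds$. This vector is in the domain of every power of $L$. Therefore
$$C_tv_\epsilon=\int\eta_\epsilon(s)\,C_{t+s}v\,ds$$
is a smooth solution of the wave equation. It vanishes on $O$ for $|t|<T-\epsilon$, so (F2) gives $v_\epsilon=0$ on $O_{T-\epsilon}$. Letting $\epsilon\to0$ gives $v=0$ on $O_T$, which proves (3). The same identity holds on $M'$.

We have $UC_t1_O=C'_t1_{O'}U$ and $U^*C'_t1_{O'}=C_t1_OU^*$. By (3), $U$ maps $L^2(O_T)$ into $L^2(O'_T)$, and $U^*$ maps $L^2(O'_T)$ into $L^2(O_T)$. Hence
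$$U1_{O_T}=1_{O'_T}U1_{O_T}=1_{O'_T}U.$$
This holds for every $T>0$, so the distance functions are matched. ∎

### A.4 Proof of Theorem 3.4

We prove a more general statement, which is also used for Theorems 3.6 and 3.7.

**Proposition A.1.** *Suppose a link matches finitely many continuous pairs $(a_j,a'_j)$, and the family $(a_j)$ is rigid. Then $Uf=f\circ\Phi$ for a smooth surjective Riemannian submersion $\Phi$ with equidistant fibers. Moreover, $\Phi_*\pi'=\pi$, and $L'(f\circ\Phi)=(Lf)\circ\Phi$ for smooth $f$.*

*Proof.* **Step 1: separating the states.** Enlarge the family as follows. For each finite subfamily $a$ and each rational open box $B$ with $a^{-1}(B)\neq\emptyset$, add the pair
$$\operatorname{dist}(\cdot,a^{-1}(B)),\qquad\operatorname{dist}(\cdot,a'^{-1}(B)).$$
This pair is continuous, and it is matched by (2) and Lemma 3.2. Repeat the operation and take the union over all rounds. We obtain a countable family $(\mathbf a,\mathbf a')$ that is closed under the operation.

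Partition $M$ into the level sets of $\mathbf a$, and fix a cell $C$. Let $O_n$ be the preimage under $(a_1,\dots,a_n)$ of a rational open box with sides shorter than $1/n$ that contains the value on $C$. We claim that
$$\operatorname{dist}(z,O_n)\to\operatorname{dist}(z,C)\quad\text{for every }z.$$
Since $C\subset O_n$, the left side never exceeds the right. Choose $w_n\in O_n$ that attains the left side up to $1/n$. These points lie in a closed ball, which is compact by completeness. Every limit point lies in $C$, by continuity of each $a_j$. This proves the claim.

Each $\operatorname{dist}(\cdot,O_n)$ belongs to the family and is therefore constant on cells. So is its limit, and the partition is equidistant. By rigidity, $\mathbf a$ is injective.

**Step 2: a measurable relabeling.** The map $\mathbf a$ is continuous and injective on a $\sigma$-compact space. Its image is therefore Borel, and so is its inverse. Since $\mathbf a'$ has the same distribution, $\Phi_0=\mathbf a^{-1}\circ\mathbf a'$ is defined a.e. and pushes $\pi'$ to $\pi$.

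Every bounded Borel $f$ has the form $F(\mathbf a)$. Applying (2) to $1$ gives $Uf=f\circ\Phi_0$, and this extends to $L^2(\pi)$ by density.

**Step 3: smoothness.** For $f\in C_c^\infty(M)$, the vector $Uf$ lies in the domain of every power of $L'$. By elliptic regularity it has a smooth version $\tilde f$. The map $f\mapsto\tilde f$ is linear and multiplicative, does not increase the supremum norm, and satisfies $L'\tilde f=\widetilde{Lf}$. The identity $2|\nabla f|^2=L(f^2)-2fLf$ then gives
$$|\nabla\tilde f|^2=\widetilde{|\nabla f|^2}.\tag{4}$$

For each $z'\in M'$, the functional $f\mapsto\tilde f(z')$ extends to a multiplicative functional on $C_0(M)$. It is thus either zero or evaluation at a point.

To exclude zero, use completeness to choose $\zeta_n\in C_c^\infty(M)$ with $\zeta_n\to1$ pointwise and $|\nabla\zeta_n|\le1/n$. By (4), $\tilde\zeta_n$ is $1/n$-Lipschitz. It tends to $1$ a.e., and hence everywhere. So the functional is evaluation at a point $\Phi(z')$.

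Now $f\circ\Phi=\tilde f$ is smooth for every $f\in C_c^\infty(M)$. Taking bump functions, and then cut-off coordinate functions, shows that $\Phi$ is continuous and then smooth. It agrees a.e. with $\Phi_0$. The generator identity extends to all smooth $f$ by locality.

Equation (4) says that $\Phi$ is a Riemannian submersion. As $M'$ is complete, minimizing geodesics in $M$ lift horizontally. Hence $\Phi$ is onto, and
$$\operatorname{dist}(z',\Phi^{-1}(w))=\operatorname{dist}(\Phi(z'),w).$$
Its fibers are therefore equidistant. ∎

*Proof of the theorem.* Suppose the laws agree. Apply Proposition A.1 to the link of Lemma 3.1 and the pair $(h,h')$. The identity $UP_t=P'_tU$ is the semigroup condition of Definition 2.1. The identities $UD_\varphi1=D'_\varphi1$ for the monomials $\varphi(x)=x^k$ give $K'=K\circ\Phi$ a.e. So $\theta'$ extends $\theta$. Conversely, an extension has the same law by (1).

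By continuity, $h'=h\circ\Phi$ everywhere, so $h'$ is constant on the fibers of $\Phi$. If $h'$ is rigid, these fibers are points and $\Phi$ is an isometry. Then $\Phi_*\pi'=\pi$ gives $V'=V\circ\Phi$. ∎

### A.5 Proof of Theorem 3.5

**Lemma A.2.** *Fix an equidistant partition of $M$.*

*(a) If smooth functions $a,b$ are constant on cells, then so is $\langle\nabla a,\nabla b\rangle$.*

*(b) If every point of a set $S$ of positive volume is a cell, then every cell is a point.*

*Proof.* (a) Let $z,w$ share a cell. Their closed balls of radius $r$ meet the same cells, because distances to closed sets are attained. So $a$ has the same maximum on both balls. Since
$$|\nabla a(z)|=\lim_{r\downarrow0}\frac{\max_{\bar B(z,r)}a-a(z)}{r},$$
we get $|\nabla a(z)|=|\nabla a(w)|$. Polarization gives the claim.

(b) Let $z,w$ share a cell. The Lipschitz functions $d_z=\operatorname{dist}(z,\cdot)$ and $d_w$ agree on $S$. At almost every $s\in S\setminus\{z,w\}$, both are therefore differentiable with equal gradients. At such a point, any minimizing geodesic from $s$ to $z$ starts in direction $-\nabla d_z(s)$, and likewise for $w$. Thus $z=\exp_s(-d_z(s)\nabla d_z(s))=w$. ∎

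**Lemma A.3.** *Let $r_0<\dots<r_{2d}\le2d+3$. For smooth $u$, let $b_k[u](z)$ be a smooth function of $z$ and the $r_k$-jet of $u$ at $z$, and write $\mathbf b=(b_0,\dots,b_{2d})$. Call $z$ regular for $u$ if each $b_k[u](z)$ has nonzero differential in the derivatives of $u$ of order exactly $r_k$. Then, for almost every $p\in\mathcal P$,*
$$\mathbf b[\chi p](z)\ne\mathbf b[\chi p](w)$$
*whenever $\chi(z)\ne0$, $z$ is regular for $\chi p$, and $w\ne z$.*

*Proof.* The admissible triples $(z,w,p)$ form an open subset of $M\times M\times\mathcal P$. Fix one, and choose an affine function $\ell$ on the ambient space with $\ell(w)=0\ne\ell(z)$.

Vary $p$ by $\ell^{2d+4}s$, where $s$ is a polynomial of degree at most $2d+3$. Such variations leave the $(2d+3)$-jet of $\chi p$ at $w$ unchanged, and they change its jet at $z$ arbitrarily. The orders $r_k$ are distinct, so regularity gives a triangular system with nonzero diagonal. Hence
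$$(z,w,p)\mapsto\mathbf b[\chi p](z)-\mathbf b[\chi p](w)\in\mathbb R^{2d+1}$$
is a submersion. Its zero set is empty or a manifold of dimension $\dim\mathcal P-1$, whose projection to $\mathcal P$ is null. ∎

*Proof of part 1.* Put $a_0=f+u$ and $a_{k+1}=\langle\nabla a_0,\nabla a_k\rangle$. Write $v=\nabla a_0$, viewed as a first-order differential operator. By induction, $a_k$ depends on the $k$-jet of $u$. For $k\ge1$, its linearization in $u$ has principal part $2v^k$. So Lemma A.3 applies with $b_k=a_k$ and $r_k=k$, and a point is regular whenever $v\ne0$ there.

For fixed $z$ with $\chi(z)\ne0$, the condition $\nabla(f+\chi p)(z)=0$ confines $p$ to a proper affine subspace. By Fubini's theorem, for almost every $p$, almost every point of $\{\chi\ne0\}$ is regular.

Fix such a $p$ for which Lemma A.3 also holds. Take an equidistant partition on whose cells $a_0$ is constant. By Lemma A.2(a), every $a_k$ is constant on cells. So each regular point of $\{\chi\ne0\}$ is a cell, and Lemma A.2(b) gives rigidity.

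*Proof of part 2.* Use the same recursion with $a_0=f$ and the metric $e^{-u}g$. This metric is complete for $u=\chi p$. Now $a_1=e^u|\nabla f|_g^2$, and $a_{k+1}$ depends on the $k$-jet of $u$. Its linearization has principal part $a_1v^k$, where $v$ is the gradient of $f$ in the new metric.

Apply Lemma A.3 with $b_k=a_{k+1}$ and $r_k=k$. Every point of the nonempty open set $\{\chi\nabla f\ne0\}$ is regular, and Lemma A.2 finishes the proof as before. Finally, an injective $\rho$ does not change level sets. ∎

### A.6 Proof of Theorem 3.6

Take the link of Lemma 3.1 and complexify it.

**Step 1: removing $\rho$.** Choose $c$ in the interior of the range of $\rho$. The indicators of $\{h<c\}$ and $\{h>c\}$ are matched with their primed counterparts, which are therefore nonempty. We have
$$\operatorname{dist}(z,\{h<c\})-\operatorname{dist}(z,\{h>c\})=z_1-\rho^{-1}(c),$$
and similarly on $M'$. After translating $M'$, Lemma 3.2 and (2) show that $z_1$ and $z'_1$ are matched.

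**Step 2: translations.** Multiplication by $e^{-V/2}$ is a unitary map from $L^2(\pi)$ to $L^2(dz)$. It preserves $C_c^\infty$ and all multiplication operators, and it turns $-L$ into $H=-\Delta+q$. We work in this representation for both models. Call self-adjoint operators $A,A'$ matched if $Ue^{itA}=e^{itA'}U$ for all real $t$. For multiplication operators this agrees with the earlier definition.

The operators
$$A_\xi=\frac{e^{-i\xi z_1}He^{i\xi z_1}-\xi^2}{2\xi}$$
are matched with their primed versions. They have $C_c^\infty$ as a core, and on it they equal $-i\partial_1+H/(2\xi)$. Letting $\xi\to\infty$, (F3) shows that $-i\partial_1$ is matched. Thus $U$ intertwines translations along the first coordinate.

**Step 3: a second sensor.** Put $q_s=q(\cdot+se_1)$. By Step 2, the translate $H_s=-\Delta+q_s$ is matched.

On the intersection of their domains, $H_s-H$ is symmetric. It extends multiplication by $q_s-q$ on $C_c^\infty$, which is essentially self-adjoint. So $H_s-H$ is essentially self-adjoint with the same closure. By (F4), $q_s-q$ and $q'_s-q'$ are matched. Dividing by $s$ and applying (F3) as $s\to0$ shows that $\partial_1q$ and $\partial_1q'$ are matched.

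**Step 4: the relabeling is affine.** By A4 and Proposition A.1, $U$ is composition with a Riemannian submersion $\Phi:\mathbb R^{d'}\to\mathbb R^d$. Its components have orthonormal gradients.

Each component $u$ is $1$-Lipschitz and increases at unit rate along its complete unit-speed gradient curves. These curves must therefore be straight lines. If $z_0+tv$ is one of them, then for $t>0$,
$$t-|z-z_0-tv|\ \le\ u(z)-u(z_0)\ \le\ |z-z_0+tv|-t.$$
Letting $t\to\infty$ gives $u(z)-u(z_0)=\langle v,z-z_0\rangle$.

After a Euclidean motion, $\Phi$ is thus projection onto the first $d$ coordinates. The generator identity for $f(z)=z_i$ gives $\partial_iV'=(\partial_iV)\circ\Phi$ for $i\le d$, which is the stated splitting. The kernels agree as in the proof of Theorem 3.4.

**Step 5: genericity.** Let $q$ be computed from $V_0+u$, and put $b_k[u]=\partial_1^{k+1}q$ for $0\le k\le2d$. This has order $r_k=k+3$, with top-order term $-\frac12\partial_1^{k+1}\Delta u$. Every point is therefore regular in Lemma A.3.

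If $z_1$ and $\partial_1q$ are constant on the cells of an equidistant partition, then so is each $b_{k+1}=\langle\nabla z_1,\nabla b_k\rangle$. For almost every $p$, every point of $\{\chi\ne0\}$ is then a cell. Lemma A.2(b) gives A4. ∎

### A.7 Proof of Theorem 3.7

Let $D$ be multiplication by $h$. The argument with $R_n$ in Appendix A.2 shows that $\langle1,w1\rangle=\langle1,w'1\rangle$ for all words in $Q,D$ with at most four factors $D$.

Let $u,v$ be linear combinations of $1,h,Qh,\dots$, and let $u',v'$ be the corresponding primed combinations. Then
$$\langle u,D^jv\rangle=\langle u',D'^jv'\rangle,\qquad j=0,1,2.$$
By A5, the case $j=0$ defines an isometry $U$ on all of $L^2(\pi)$, and it is a link. The other two cases give $U^*D'U=D$ and $U^*D'^2U=D^2$. Consequently,
$$(D'U-UD)^*(D'U-UD)=D^2-D^2-D^2+D^2=0.$$
So $h$ and $h'$ are matched, and Proposition A.1 applies.

If $\theta'$ satisfies A5, then $U$ is unitary. The case $j=1$, which uses only three readings, already gives $UD=D'U$. ∎

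### A.8 Proof of Proposition 3.8

Conditioning on the sampling times determines $\mathbb E\prod_ih(Z_{t_i})$ for almost all increasing tuples of times. Continuity extends this to all tuples, including those with repeated times. Since $h$ is bounded, the continuous processes $h(Z)$ and $h'(Z')$ have the same law.

In each model, put $a_0=h$ and $a_{k+1}=\langle\nabla h,\nabla a_k\rangle$. Itô's formula gives the quadratic covariation
$$[a_0(Z),a_k(Z)]_t=2\int_0^ta_{k+1}(Z_s)\,ds.$$
In both models, the left side is the limit in probability of the same Riemann sums. Differentiating in $t$ and inducting on $k$ shows that $\mathbf a(Z)$ and $\mathbf a'(Z')$ have the same law, where $\mathbf a=(a_0,\dots,a_{2d})$.

Apply the proof of Theorem 3.5(1) with $\chi\equiv1$. For almost every $p$, the map $\mathbf a$ is injective on the open set $\{\nabla h\ne0\}$, which has full volume. This set also has full stationary measure, because ellipticity gives the stationary law a density. Using the inverse of $\mathbf a$ on this set, take $\Phi=\mathbf a^{-1}\circ\mathbf a'$, extended arbitrarily on a null set. ∎

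### A.9 Proof of Corollary 4.1

Since $M$ is connected, $\ker L$ consists of the constants, and $Q^n$ converges strongly to the projection onto them. By (1), the readings are mixing and hence ergodic. Almost surely, $\hat\mu_{j,T}\to\mu_j(\theta)$ for all $j$.

By dominated convergence, the objective at $\theta$ tends to zero, and so does its minimum. The triangle inequality gives $\mu_j(\hat\theta_T)\to\mu_j(\theta)$ for every $j$. Any limit point thus has the same moments as $\theta$. Because the readings are bounded, it has the same law, and Theorem 3.4 applies. ∎
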